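# On the limits of stability criteria for the combinatorial bottleneck problem with ordinal optimality principles

Claude

*Autonomous unpublished manuscript*

**Abstract** — The five types of stability of the lexicographic bottleneck problem are known to be described by binary relations between trajectories. We determine how far such a description extends among all transitive monotone optimality principles that compare vectors by the signs of their differences. For four types it extends to every such principle. For strong stability it extends to exactly three explicit families. For each remaining principle, no relations of bounded arity determine strong stability, and its recognition is coNP-complete even when all trajectories are listed in the input.

## 1. INTRODUCTION

The qualitative stability theory of vector discrete optimisation seeks conditions under which small errors in the data leave some feature of the optimal set intact. Five types of stability are usually distinguished (see, for example, [1]). For the combinatorial bottleneck problem with the lexicographic principle, Gurevskii and Emelichev [2] characterised all five by binary relations between trajectories, and proved that stability and strong stability coincide. Conditions of the same kind are known for the Pareto principle [3] and for minimin criteria [4]. The trajectories that remain optimal under small perturbations were studied for four classical principles in [5]. Principles lying between the classical ones have been considered for linear criteria (see, for example, [6]).

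We ask for which principles criteria of this kind exist. We answer the question for all transitive monotone dominance relations that depend only on the signs of the differences of the criteria. This class includes the Pareto, Slater and lexicographic principles, and those given by partial orders of importance. Relations of this sort are familiar in preference theory [7, 8].

For four of the five types, the method of [2] carries over to the whole class (Theorem 1). The main result is a dichotomy for strong stability. For three families of principles there is a criterion in terms of the binary relations of [2] (Theorem 2). For every other principle and every $k\ge2$, we construct two problems with at most $3k+3$ trajectories that look the same on any $k$ trajectories, although only one of them is strongly stable (Theorem 3). For each of these principles, strong stability is also coNP-complete when the trajectories are listed explicitly (Theorem 4). This happens already with three criteria. Finally, within our class, stability and strong stability coincide only for the lexicographic and Slater principles, possibly on a subset of the criteria (Theorem 5).

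## 2. DEFINITIONS, NOTATION, AND PROPERTIES

Let $N_m=\{1,\dots,m\}$, and let $T$ be a family of at least two nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ and $i\in N_n$ put

$$f_i(t,A)=\max_{j\in t}a_{ij},\qquad N_i(t,A)=\{j\in t: a_{ij}=f_i(t,A)\}.$$

All criteria $f_i$ are to be minimised. The binary relations of [2] are

$$t>_i t'\iff f_i(t,A)>f_i(t',A),\qquad t\vdash_i t'\iff N_i(t,A)\supseteq N_i(t',A).$$

Let $s(t,t',A)$ be the vector with components $\operatorname{sign}(f_i(t',A)-f_i(t,A))$. A component equal to $1$ means that $t$ is better than $t'$ in that criterion. Inequalities between vectors are componentwise.

A *principle* on a nonempty set $I$ of criteria is a set $W\subseteq\{-1,0,1\}^I$ such that

- $W\ne\varnothing$ and $0\notin W$;
- $w\in W$ and $w'\ge w$ imply $w'\in W$ (monotonicity);
- the relation $\operatorname{sign}(y-x)\in W$ between $x,y\in\mathbf R^I$ is transitive.

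We say that $t$ *$W$-dominates* $t'$ at $A$ if the restriction of $s(t,t',A)$ to $I$ belongs to $W$. For a fixed principle $W$ on $N_n$ we simply say "dominates". The problem $Z(T,A)$ is to find the set $\operatorname{Opt}(A)$ of undominated, or optimal, trajectories. Dominance is a strict partial order on a finite set, which gives the first property.

**Property 1.** *Every nonoptimal trajectory is dominated by an optimal one.*

Put $\|B\|=\max|b_{ij}|$. The problem is *stable*, *strongly stable*, *quasistable* or *steady* if there is $\varepsilon>0$ such that all $B$ with $\|B\|<\varepsilon$ satisfy, respectively,

$$\operatorname{Opt}(A+B)\subseteq \operatorname{Opt}(A),\qquad \operatorname{Opt}(A+B)\cap \operatorname{Opt}(A)\ne\varnothing,$$

$$\operatorname{Opt}(A+B)\supseteq \operatorname{Opt}(A),\qquad \operatorname{Opt}(A+B)=\operatorname{Opt}(A).$$

It is *strongly quasistable* if, for some $\varepsilon>0$, one trajectory lies in all the sets $\operatorname{Opt}(A+B)$ with $\|B\|<\varepsilon$.

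Call $B$ *small* if $2\|B\|$ is less than every positive difference between two entries in the same row of $A$. Write $\beta_i(t)=\max\{b_{ij}:j\in N_i(t,A)\}$. A small perturbation preserves strict inequalities within each row, and we obtain the following.

**Property 2.** *If $B$ is small, then $f_i(t,A+B)=f_i(t,A)+\beta_i(t)$, and all strict inequalities between values of $f_i$ at $A$ persist at $A+B$.*

Hence for small $B$ the sign vectors at $A+\lambda B$ do not depend on $\lambda\in(0,1]$. In all five definitions we may therefore quantify over all small $B$.

Define a vector $\sigma(t,t')$ by

$$\sigma_i(t,t')=\begin{cases}-1&\text{if } t>_i t',\\ 0&\text{if } t\vdash_i t',\\ 1&\text{otherwise.}\end{cases}$$

As in the proof of Lemma 1 of [2], we raise the elements outside a trajectory. Let $B_t$ be a small matrix with entries $0$ in the columns of $t$ and a constant $\delta>0$ in the other columns.

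**Property 3.** *We have $s(t,t',A+B)\le\sigma(t,t')$ for every small $B$. For $B=B_t$, equality holds for all $t'$.*

Indeed, by Property 2 only criteria with $f_i(t,A)=f_i(t',A)$ need attention. If $t\vdash_i t'$, then $\beta_i(t)\ge\beta_i(t')$, and both vanish for $B_t$. Otherwise $N_i(t',A)$ has an element outside $t$, and $B_t$ gives $\beta_i(t')=\delta>0=\beta_i(t)$.

We say that $t$ *threatens* $t'$ if $\sigma(t,t')\in W$. No trajectory threatens itself.

Now let $W$ be a principle on any set $I$. A criterion $i$ is *leading* if $w_i\ge0$ for all $w\in W$. Let $H=H(W)$ be the set of leading criteria. For $S\subseteq H$ and $\theta=\pm1$, let $[S,\theta]$ be the vector equal to $1$ on $S$, to $0$ on $H\setminus S$, and to $\theta$ on $I\setminus H$. This notation always refers to the principle whose membership is being tested.

**Property 4.** *We have $[H,-1]\in W$. In particular, $H\ne\varnothing$.*

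Indeed, by transitivity the set $\{x:\operatorname{sign}x\in W\}$ is closed under addition. By monotonicity it contains the all-ones vector and, for each $i\notin H$, the vector with $-|I|-1$ in position $i$ and ones elsewhere. The sum of these vectors has sign $[H,-1]$. If $H$ were empty, monotonicity would give $0\in W$.

For $J\subseteq I$, let $W/J$ consist of the restrictions to $I\setminus J$ of those $w\in W$ that vanish on $J$. This set is either empty or a principle. For nonempty $J$ and a principle $V$ on $I\setminus J$, put

$$P_J\oplus V=\{w: w_J\ge0,\ w_J\ne0\}\cup\{w: w_J=0,\ w_{I\setminus J}\in V\}.$$

Thus the Pareto principle is applied to the criteria in $J$, and $V$ decides only when all of them are tied. We write $P_i$ for $P_{\{i\}}$ and bracket repeated sums from the right. Property 4 has the following consequence.

**Property 5.** *If $H(W)=\{i\}$, then either $W=\{w:w_i=1\}$ or $W=P_i\oplus(W/\{i\})$.*

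A principle is *simple* if membership in it depends only on the leading components. The Pareto and Slater principles are simple. A *pivot* of $W$ is a pair $(S,p)$ with $S\subset H$ and $p\in H\setminus S$ such that

$$[S,1]\in W,\qquad [S,-1]\notin W,\qquad [S\cup\{p\},-1]\in W.\tag{1}$$

**Property 6.** *If $[S_0,1]\in W$ and $[S_0,-1]\notin W$, then $W$ has a pivot $(S,p)$ with $S\supseteq S_0$. Every principle that is not simple has a pivot.*

For the first assertion, add the remaining leading criteria to $S_0$ one at a time and use Property 4. For the second, take $w\in W$ and $w'\notin W$ that agree on $H$, and put $S_0=\{i\in H:w_i=1\}$. Then $[S_0,1]\ge w$ and $[S_0,-1]\le w'$.

We call $W$ *tame* if it belongs to one of the following families, and *wild* otherwise:

- **(a)** no vector of $W$ vanishes on $H(W)$;
- **(b)** $W=P_{i_1}\oplus\dots\oplus P_{i_d}\oplus V$, where $d\ge1$ and $V$ is simple;
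- **(c)** $W=P_{\{q,r\}}\oplus V$, where $q\ne r$ and $V$ is simple.

Every simple principle is in family (a). The lexicographic principle with $n\ge2$ is in family (b).

Finally, consider two problems with the same matrix $A$ and with trajectories $t_1,\dots,t_N$ and $t'_1,\dots,t'_N$. They are *$k$-indistinguishable* if, for every set of at most $k$ indices $\nu$, some permutation of the columns preserves $A$ and takes $t_\nu$ to $t'_\nu$ for all these indices. Such problems agree on every relation of arity at most $k$ that is defined from $A$ and its arguments, independently of the numbering of the columns. For $k\ge2$ they agree, in particular, on $>_i$ and $\vdash_i$.

## 3. AUXILIARY RESULTS

**Lemma 1.** *Let $V$ be a simple principle on some of the criteria, let $K\subseteq T$, and let $G$ be the set of members of $K$ not $V$-dominated within $K$ at $A$. Let $B$ be small.*

*(i) If $t\in K$ $V$-dominates a member of $G$ at $A+B$, then $t\in G$.*

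*(ii) If $F\subseteq K$ meets $G$, then some member of $F\cap G$ is not $V$-dominated within $F$ at $A+B$.*

*Proof.* Let $t$ $V$-dominate $g\in G$ at $A+B$. By Property 2, $f_i(t,A)\le f_i(g,A)$ for $i\in H(V)$. So $s(t',g,A)\ge s(t',t,A)$ on $H(V)$ for every $t'\in K$. If $t'$ $V$-dominated $t$ at $A$, then by monotonicity and simplicity it would $V$-dominate $g$. This proves (i).

For (ii), start in $F\cap G$ and repeatedly pass to a member of $F$ that $V$-dominates the current one at $A+B$. The process terminates, and by (i) it stays in $G$. ∎

**Lemma 2.** *Every wild principle $W$ satisfies at least one of the following conditions.*

*(I) $[\varnothing,1]\in W$, and $W$ has a pivot $(S,p)$ with $S\neq\varnothing$.*

*(II) There are distinct $q,r\in H(W)$ such that $V=W/\{q,r\}$ is a principle with a pivot $(S,p)$. Moreover, either $S=\varnothing$ or $W=P_{\{q,r\}}\oplus V$.*

*(III) $W=P_{i_1}\oplus\dots\oplus P_{i_d}\oplus V$, where $d\ge1$, $|H(V)|\ge2$, and $V$ has a pivot $(S,p)$.*

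*Proof.* Since $W$ is not in family (a), we have $[\varnothing,1]\in W$, and $W/H$ is a principle. If $[\{q\},-1]\notin W$ for some $q\in H$, then Property 6 with $S_0=\{q\}$ gives (I). Otherwise monotonicity gives $W=P_H\oplus(W/H)$, and there are three cases.

*Case 1: $|H|\ge3$.* Choose distinct $p,q,r\in H$. Then $W/\{q,r\}=P_{H\setminus\{q,r\}}\oplus(W/H)$ has the pivot $(\varnothing,p)$. So (II) holds.

*Case 2: $|H|=2$.* The principle $W/H$ is not simple, because $W$ is not in family (c). Property 6 gives (II).

*Case 3: $|H|=1$.* Write $W=P_{i_1}\oplus\dots\oplus P_{i_d}\oplus V$ with $d\ge1$ as large as possible. As $W$ is not in family (b), the principle $V$ is not simple and so has a pivot. Property 5 and the maximality of $d$ exclude $|H(V)|=1$. So (III) holds. ∎

Both lower bounds will come from the following *selection problem*. An instance consists of a finite set $X$ and nonempty families $\mathcal C_1,\dots,\mathcal C_l,\mathcal D$ of nonempty subsets of $X$, where $l\ge1$. A *solution* is a set $Y\subseteq X$ that contains a member of every $\mathcal C_c$ and contains no member of $\mathcal D$.

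We specify problems $Z(T,A)$ by *values* and *marks*. For each trajectory $t$ and criterion $i$ we prescribe an integer value $v_i(t)$ and a nonempty set $M_i(t)$ of marks. Marks come from the alphabet $X\cup\{*,\circ,e_1,\dots,e_l\}$, where the added symbols are new. Unless stated otherwise, $M_i(t)=\{*\}$.

The columns of $A$ are all triples $(i,v,x)$, where $i$ is a criterion, $v$ is one of the prescribed values, and $x$ is in the alphabet. Such a column has entry $v$ in row $i$. Its other entries equal the least prescribed value minus one. The trajectory $t$ is the set

$$\{(i,v_i(t),x): i\in N_n,\ x\in M_i(t)\}.$$

Then $f_i(t,A)=v_i(t)$, and $N_i(t,A)$ consists of the triples of $t$ that begin with $i$. By Property 2, trajectories with the same value and the same marks in a criterion remain tied in it under all small perturbations.

To *perturb the mark $x$ in row $i$* means to perturb the entries of row $i$ in all columns $(i,v,x)$. Entries that are not mentioned are left unchanged. We put $\delta=1/4$, so that $\|B\|\le\delta$ implies that $B$ is small.

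**Lemma 3.** *Let $W$ be a fixed wild principle. From an instance of the selection problem one can construct, in polynomial time, a problem $Z(T,A)$ that is strongly stable if and only if the instance has no solution.*

*Proof.* We treat the three conditions of Lemma 2. Each construction uses the marks from $X$ in a single row, in which all values are zero. We write $\beta(x)$ for the perturbation, in that row, of the element with value zero and mark $x$.

**Case I.** The trajectories are of two kinds, $g$ and $u$, and each has a level:

| trajectory | level | $M_p$ |
|---|---|---|
| $g_D$, $D\in\mathcal D$ | $1$ | $D$ |
| $g_c$, $2\le c\le l$ | $c$ | $\{e_{c-1}\}$ |
| $u_{c,C}$, $1\le c\le l$, $C\in\mathcal C_c$ | $c$ | $C\cup\{e_c\}$ |

In the criteria of $S$ the value is the level, and in those of $H\setminus S$ it is zero. In the nonleading criteria the value is minus the level for kind $g$, and zero for kind $u$. Trajectories of kind $u$ have $M_i=\{\circ\}$ for $i\in S$.

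Since $S$ is a nonempty set of leading criteria, no trajectory is dominated from a greater level, either at $A$ or after a small perturbation. At $A$, the sign vector against a trajectory of kind $g$ is $[S,-1]$ from a smaller level, and is $0$ or $[\varnothing,-1]$ from the same level. None of these is in $W$. Every level contains a trajectory of kind $g$, which dominates the trajectories of kind $u$ at that level with sign vector $[\varnothing,1]$. So $\operatorname{Opt}(A)$ consists exactly of the trajectories of kind $g$.

Let $Y$ be a solution, and choose $C_c\in\mathcal C_c$ with $C_c\subseteq Y$. In row $p$, perturb the marks in $X\setminus Y$ by $\delta$ and each $e_c$ by $\delta/(c+1)$. In the rows of $S$, perturb $\circ$ by $-\delta$. Then $\beta_p(u_{c,C_c})=\delta/(c+1)$, whereas $\beta_p=\delta/c$ for every trajectory of kind $g$ at level $c$. Thus $u_{c,C_c}$ dominates these trajectories with sign vector $[S\cup\{p\},-1]$. The problem is not strongly stable.

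Conversely, let $B$ be small and let $\operatorname{Opt}(A+B)$ be disjoint from $\operatorname{Opt}(A)$. By Property 1, each trajectory $g$ of kind $g$ is dominated at $A+B$ by some $u$ of kind $u$, whose level is no greater. Also $\beta_p(u)<\beta_p(g)$, since otherwise $s(u,g,A+B)\le[S,-1]$.

Let $\mu_c$ be the least $\beta_p$ among trajectories of kind $u$ and level at most $c$. We have shown that

$$\mu_1<\max_{x\in D}\beta(x)\quad(D\in\mathcal D),\qquad \mu_c<\beta(e_{c-1})\quad(2\le c\le l).$$

The sequence $\mu_c$ is nonincreasing, so $\mu_c<\beta(e_j)$ for all $j<c$. Hence the minimum $\mu_c$ is attained at level $c$. As $\mu_c\le\mu_1$, the set $Y=\{x\in X:\beta(x)\le\mu_1\}$ contains a member of every $\mathcal C_c$. It contains no member of $\mathcal D$, so it is a solution.

**Blocks for Cases II and III.** Here $(S,p)$ is a pivot of $V$. We use three kinds of trajectories, with the following values in the criteria of $V$:

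| kind | in $S$ | in $H(V)\setminus S$ | in the nonleading criteria of $V$ |
|---|---|---|---|
| $g$ | 2 | 0 | 0 |
| $u$ | 1 | 0 | 2 |
| $h$ | 0 | 0 | 1 |

A *full block* consists of one trajectory $g$, one or more trajectories $u$, and, if $S\ne\varnothing$, one trajectory $h$. In all criteria of $V$ other than $p$, the mark set will be $\{*\}$. We need two facts.

**(A)** At $A$, the trajectories that are $V$-dominated within a full block are exactly those of kind $u$.

Indeed, $u$ and $h$ have sign vector $[S,-1]\notin V$ against $g$. When $h$ is present, it is strictly best in the leading criteria of $S$. Each $u$ is $V$-dominated with sign vector $[S,1]$, by $h$ if $S\ne\varnothing$ and by $g$ otherwise.

**(B)** For small $B$, a trajectory $u$ $V$-dominates the trajectory $g$ of its block at $A+B$ if and only if $\beta_p(u)<\beta_p(g)$.

Indeed, the sign vector is $[S\cup\{p\},-1]$ if this inequality holds and is at most $[S,-1]$ otherwise. So (1) applies.

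**Case II.** Form a full block for each $c\in N_l$ and for each $D\in\mathcal D$.

- The block of $c$ has one trajectory $u$ with $M_p(u)=C$ for each $C\in\mathcal C_c$, and $M_p(g)=\{*\}$.
- The block of $D$ has one trajectory $u$ with $M_p(u)=\{*\}$, and $M_p(g)=D$.

Number the blocks, and give all members of block $j$ the values $v_q=j$ and $v_r=-j$. Every $h$ has $M_q(h)=\{\circ\}$.

Since $q,r\in H(W)$, there is no dominance between different blocks, even after a small perturbation. By (A), $\operatorname{Opt}(A)$ consists of the trajectories of kinds $g$ and $h$. Within a block, $u$ and $g$ are always tied in $q$ and $r$. So (B) also describes $W$-dominance.

Let $Y$ be a solution. In row $p$, perturb the marks in $Y$ by $-\delta$ and those in $X\setminus Y$ by $\delta$. In row $q$, perturb $\circ$ by $\delta$. By (B), every $g$ is now dominated within its block. If $h$ is present, then $W=P_{\{q,r\}}\oplus V$. In that case $g$ dominates $h$, being better in $q$ and tied in $r$. The problem is not strongly stable.

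Conversely, let $B$ be small and let $\operatorname{Opt}(A+B)$ be disjoint from $\operatorname{Opt}(A)$. By Property 1, every $g$ is dominated by some $u$, necessarily from its own block. By (B), the set $Y=\{x\in X:\beta(x)<\beta(*)\}$ is a solution.

**Case III.** All values in the criteria $i_1,\dots,i_d$ are zero.

- For each $c\in N_l$, form a full block. For each $C\in\mathcal C_c$ it has a trajectory $u$ with $M_{i_1}(u)=C\cup\{*\}$ and $M_p(u)=\{\circ\}$. Put $M_{i_1}(g)=\{*\}$ and $M_{i_1}(h)=\{*,\circ\}$.
- For each $D\in\mathcal D$, form a block consisting of a single trajectory of kind $g$, with $M_{i_1}=D\cup\{*\}$.

Choose distinct $q,r\in H(V)$ and number the blocks. In block $j$, add $3j$ to all values of criterion $q$ and subtract $3j$ from all values of criterion $r$. Comparisons within blocks do not change. Between different blocks there is no $V$-dominance, even after a small perturbation. By (A), $\operatorname{Opt}(A)$ again consists of the trajectories of kinds $g$ and $h$.

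Let $Y$ be a solution. In row $i_1$, perturb $\circ$ and the marks in $X\setminus Y$ by $\delta$. In row $p$, perturb $\circ$ by $-\delta$. In the block of $c$, take a trajectory $u$ whose set $C$ lies in $Y$. It is tied with $g$ in $i_1,\dots,i_d$, and so dominates $g$ by (B). It is also strictly better in $i_1$ than every $h$ and every trajectory in a block of some $D$, so it dominates these too. The problem is not strongly stable.

Conversely, let $B$ be small and let $\operatorname{Opt}(A+B)$ be disjoint from $\operatorname{Opt}(A)$. Put $Y=\{x\in X:\beta(x)\le\beta(*)\}$. Every trajectory has $\beta_{i_1}\ge\beta(*)$.

Consider a trajectory of kind $g$ with $\beta_{i_1}=\beta(*)$. By Property 1 it is dominated by some $u$. The two must be tied in $i_1$, so the set $C$ of $u$ lies in $Y$. They are also tied in $i_2,\dots,i_d$. Hence $u$ $V$-dominates it and belongs to the same block.

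Applied to the block of $c$, this gives a member of $\mathcal C_c$ inside $Y$. If some $D\in\mathcal D$ lay in $Y$, it would give a trajectory of kind $u$ in the block of $D$, where there is none. Thus $Y$ is a solution. ∎

**Remark.** In all three constructions, the matrix depends only on $X$, on $l$, and on the sizes of the families. Marks from $X$ enter each trajectory through at most one of the given sets $C$ or $D$.

## 4. ANALYSIS OF STABILITY UNDER ORDINAL PRINCIPLES

**Theorem 1.** *For every principle $W$, the problem $Z(T,A)$ is*

1. *stable if and only if for each $t\notin\operatorname{Opt}(A)$ there is $t'\in T$ with $-\sigma(t,t')\in W$;*
2. *quasistable if and only if no optimal trajectory is threatened;*
3. *strongly quasistable if and only if some optimal trajectory is not threatened;*
4. *steady if and only if the conditions in 1 and 2 both hold.*

*Proof.* By Property 3, $s(t',t,A+B)\ge-\sigma(t,t')$ for small $B$, with equality for all $t'$ when $B=B_t$. So $t$ is nonoptimal under all small perturbations exactly when $-\sigma(t,t')\in W$ for some $t'$. This gives assertion 1. By the same property, $t'$ dominates $t$ under some small perturbation exactly when $t'$ threatens $t$. This gives assertions 2 and 3. Assertion 4 follows from 1 and 2. ∎

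For $W$ in family (b) put $J=\{i_1,\dots,i_d\}$, and for $W$ in family (c) put $J=\{q,r\}$. Divide $\operatorname{Opt}(A)$ into *groups* according to the vector $f_J(t,A)=(f_i(t,A))_{i\in J}$. In family (b) there is only one group.

**Theorem 2.** *If $W$ is in family (a), then every problem $Z(T,A)$ is strongly stable. If $W$ is in family (b) or (c), then $Z(T,A)$ fails to be strongly stable if and only if, for every group, some trajectory threatens all members of that group.*

*Proof.* **Family (a).** A dominating trajectory has a strictly smaller sum $\sum_{i\in H}f_i$, so every minimiser of this sum is optimal. Since $T$ is finite, for $\|B\|$ sufficiently close to zero every minimiser at $A+B$ is a minimiser at $A$. It is then optimal for both matrices.

**Family (b).** If $t$ threatens all optimal trajectories, then it dominates all of them at $A+B_t$.

Conversely, let $B$ be small and let $\operatorname{Opt}(A+B)$ be disjoint from $\operatorname{Opt}(A)$. Let $K$ and $F$ be the sets of lexicographic minimisers of $(f_{i_1},\dots,f_{i_d})$ at $A$ and at $A+B$, respectively. The two optimal sets consist of the members of $K$ and of $F$ that are not $V$-dominated within these sets at the respective matrices.

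By Property 2, all members of $F$ have the same vector $f_J$ at $A$. So if $F$ met $\operatorname{Opt}(A)$, we would have $F\subseteq K$, and Lemma 1(ii) would give a common optimal trajectory. Therefore $F$ is disjoint from $\operatorname{Opt}(A)$. Any $t\in F$ then dominates all of $\operatorname{Opt}(A)$ at $A+B$, and so threatens all of it.

**Family (c).** For a group $G$, let $K$ be the set of all trajectories with the same pair $f_J$ at $A$. This pair is Pareto minimal in $T$, and $G$ is the set of members of $K$ not $V$-dominated within $K$.

Suppose that $B$ is small and that $\operatorname{Opt}(A+B)$ is disjoint from $\operatorname{Opt}(A)$. Let $F$ be the set of lexicographic minimisers of $(f_q,f_r)$ within $K$ at $A+B$, and take $t\in F$. If $f_J(t',A+B)\le f_J(t,A+B)$, then $t'\in K$ by Property 2, and hence $t'\in F$. So at $A+B$ a member of $F$ can be dominated only through $V$-dominance within $F$. Lemma 1(ii) now shows that $F\cap G=\varnothing$.

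Thus, for each $g\in G$, the trajectory $t$ is strictly better than $g$ at $A+B$ in $q$ or in $r$. By Property 3, $\sigma(t,g)$ has a component $1$ on $J$. It has no component $-1$ on $J$, because $t,g\in K$. So $t$ threatens all of $G$.

Conversely, suppose that for each group $G$ some $t_G$ threatens all of $G$. Then $\sigma(t_G,g)\ge0$ on $J$ for $g\in G$, so $t_G\in K$. If $\sigma(t_G,g)$ vanished on $J$, then $t_G$ would $V$-dominate $g$ at $A+B_{t_G}$. Lemma 1(i) would give $t_G\in G$, and $t_G$ would threaten itself. Hence $\sigma(t_G,g)$ is nonnegative and nonzero on $J$ for all $g\in G$.

Distinct Pareto minimal pairs differ in both components. We can therefore choose one small matrix $B$ that, for each $G$ and each $i\in J$, agrees with $B_{t_G}$ at all entries $(i,j)$ with $a_{ij}=f_i(t_G,A)$. By Properties 2 and 3, $s(t_G,g,A+B)$ and $\sigma(t_G,g)$ agree on $J$ for $g\in G$. So every member of every group is dominated at $A+B$. ∎

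The next theorem shows that no further principle admits such a criterion, even if relations of higher arity are allowed. It needs no assumption from complexity theory.

**Theorem 3.** *For a principle $W$, the following are equivalent:*

1. *$W$ is tame;*
2. *the relations $>_i$ and $\vdash_i$ on $T$ determine whether $Z(T,A)$ is strongly stable;*
3. *for some $k$, any two $k$-indistinguishable problems are either both strongly stable or both not.*

*If $W$ is wild, then for every $k\ge2$ there are two $k$-indistinguishable problems, with at most $3k+3$ trajectories each, of which exactly one is strongly stable.*

*Proof.* The relations $>_i$ determine the optimal set and its groups. Together with the relations $\vdash_i$, they determine all threats. So Theorem 2 gives $1\Rightarrow2$. Taking $k=2$ gives $2\Rightarrow3$. It remains to prove the last assertion, which implies $3\Rightarrow1$.

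We use the standard device of even and odd subsets, familiar from [9]. Let $X$ be the set of all subsets of $\{0,1,\dots,k\}$. For $\eta\in\{0,1\}$ and $0\le c\le k$ put

$$C_c^\eta=\{x\in X: c\in x,\ |x|\equiv\eta\pmod 2\}.$$

For each $\eta$, consider the selection instance with $\mathcal C_c=\{C_c^\eta\}$ for $c\in N_k$ and $\mathcal D=\{C_0^\eta\}$. It has a solution exactly when

$$C_0^\eta\not\subseteq C_1^\eta\cup\dots\cup C_k^\eta.$$

For $\eta=1$ this holds, as the element $\{0\}$ shows. For $\eta=0$ it fails, since an even set containing $0$ contains another index.

Apply Lemma 3 to both instances. Exactly one of the resulting problems is strongly stable, and by the Remark they have the same matrix. The number of trajectories is $2k$ in Case I, at most $3k+3$ in Case II, and at most $3k+1$ in Case III.

By the Remark, any $k$ trajectories involve at most $k$ of the $k+1$ sets. Let $c$ be an index that is not involved. The map $x\mapsto x\mathbin{\triangle}\{c\}$ permutes $X$ and takes $C_j^0$ to $C_j^1$ for every $j\ne c$. Let it act on the marks of the columns, fixing all marks outside $X$. This permutation preserves $A$, because the entries do not depend on the marks. It takes each chosen trajectory to its counterpart in the second problem. ∎

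The necessary arity thus grows linearly with the number of trajectories. This order is the largest possible, since two $|T|$-indistinguishable problems differ only in the numbering of the columns.

**Theorem 4.** *Fix a principle $W$, and let the input be a rational matrix $A$ together with the list of all trajectories. Stability, quasistability, strong quasistability and steadiness can be recognised in polynomial time. Strong stability can be recognised in polynomial time if $W$ is tame. It is coNP-complete if $W$ is wild, even when every trajectory has at most $n+2$ elements.*

*Proof.* The algorithms check the conditions of Theorems 1 and 2.

By Property 2, the sign vectors at $A+B$ for small $B$ depend only on $A$ and on the order of the entries within each row of $B$. These orders form a polynomially checkable certificate that strong stability fails. So the problem is in coNP.

For hardness we reduce from satisfiability [10]. Given a conjunctive normal form with $l\ge1$ nonempty clauses, let $X$ be the set of all literals in its variables. Let $\mathcal C_c$ consist of the singletons of the literals of clause $c$, and let $\mathcal D$ consist of the complementary pairs. This selection instance has a solution exactly when the formula is satisfiable. Lemma 3 gives a problem that is strongly stable exactly when the formula is unsatisfiable. Each trajectory has at most three marks in one criterion and a single mark in each of the others. ∎

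Let $\prec$ be a strict partial order on $N_n$, where $i\prec j$ means that criterion $i$ is more important than $j$. It defines the principle $W_\prec$ consisting of all $w\ne0$ such that, whenever $w_j=-1$, there is $i\prec j$ with $w_i=1$. This is the usual priority rule, and it is transitive (see [8]).

**Corollary 1.** *The principle $W_\prec$ is tame if and only if $N_n$ can be divided into a set $J$ and a nonempty antichain so that*

- *every member of $J$ precedes every member of the antichain;*
- *$J$ is a chain, possibly empty, or a pair of incomparable criteria.*

*For $n\ge3$ there are exactly $n+1$ such orders up to isomorphism. The lower bounds of Theorems 3 and 4 hold for all other orders.*

*Proof.* Every unit vector lies in $W_\prec$, and the leading criteria are those without predecessors. So $W_\prec$ is in family (a) exactly when the order is an antichain, and the same holds for being simple. For a proper subset $J$, the principle $W_\prec/J$ comes from the induced order on the remaining criteria. Finally, $i\prec j$ exactly when $W_\prec$ contains the vector with $1$ at $i$, $-1$ at $j$, and zeros elsewhere. Hence families (b) and (c) correspond to the stated orders with $J\ne\varnothing$. The chain can have $0,1,\dots,n-1$ members, and the incomparable pair gives one more order. ∎

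Thus a Pareto comparison of two criteria followed by a tie-breaking criterion is tame, whereas the same rule with three Pareto criteria is wild. The smallest wild order has three criteria, and for it the failure of binary relations can be checked by hand.

**Example 1.** Let $n=3$, and let $1\prec2$ be the only priority. Take

$$A=\begin{pmatrix}1&1&1&1&1&0&0&0&0\\0&0&0&0&0&2&3&1&3\\0&0&0&0&0&1&1&2&2\end{pmatrix},$$

$$t_1=\{1,2,6\},\quad t_2=\{1,3,7\},\quad t_3=\{3,8\},\quad t_4=\{2,4,9\}.$$

The criterion vectors are $(1,2,1)$, $(1,3,1)$, $(1,1,2)$ and $(1,3,2)$, so $\operatorname{Opt}(A)=\{t_1,t_3\}$.

Suppose that a small $B$ makes both nonoptimal. Then $t_2$ must dominate $t_1$. This requires $\max(b_{11},b_{13})<\max(b_{11},b_{12})$, and hence $b_{13}<b_{12}$. Since $t_2\vdash_1t_3$, the trajectory $t_3$ must be dominated by $t_4$, which requires $b_{12}<b_{13}$. This contradiction shows that the problem is strongly stable.

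Now add the element $5$ to $t_1$. None of the relations $>_i$ and $\vdash_i$ changes. However, the perturbation $b_{13}=\delta$, $b_{15}=2\delta$, for arbitrarily small $\delta>0$, makes $t_2$ dominate $t_1$ and $t_4$ dominate $t_3$. The new problem is not strongly stable.

We finish with the exact range of the equivalence found in [2]. By the lexicographic or Slater principle *on a subset* of the criteria we mean that the other criteria are ignored.

**Theorem 5.** *For a principle $W$, stability and strong stability are equivalent for all problems $Z(T,A)$ if and only if $W$ is the lexicographic or the Slater principle on a nonempty subset of the criteria.*

*Proof.* For the lexicographic principle the equivalence is part of Theorem 1 of [2]. For the Slater principle every problem is stable by Property 2, and hence strongly stable.

Let $W$ be any other principle. Write $W=P_{i_1}\oplus\dots\oplus P_{i_d}\oplus V$ with $d\ge0$ as large as possible. If $|H(V)|=1$, then Property 5 and the maximality of $d$ make $W$ lexicographic on a subset. So there are distinct $q,r\in H(V)$.

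We choose $i\in H(W)$ and a zero-one vector $z\in W$ with $z_i=0$. If $d\ge1$, take $i=i_1$, and let $z$ vanish exactly at $i_1,\dots,i_d$. If $d=0$, then by Property 4 the set $W$ contains the Slater principle on $H$, and by assumption it is larger. So some member of $W$ vanishes at some $i\in H$. Let $z$ vanish only at this $i$. Then $z\in W$ by monotonicity.

Define three trajectories by values and marks. The value vector of $h$ is $0$, and that of $u$ is $z$. The trajectory $g$ has value $-1$ in $q$, value $2$ in $r$, and zero elsewhere. Put $M_i(h)=\{*,\circ\}$, and let all other mark sets be $\{*\}$.

Under every small perturbation, $g$ is at least as good as the others in $i_1,\dots,i_d$ and is strictly better in $q$. So $g$ stays optimal, and the problem is strongly stable.

At $A$, the trajectory $h$ dominates $u$. Perturb $\circ$ in row $i$ by a small positive amount. Then $h$ is worse than $u$ in the leading criterion $i$. The trajectory $g$ is tied with $u$ in $i_1,\dots,i_d$ and is worse in $r$. Hence $u$ becomes optimal, and the problem is not stable. ∎
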